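# Fast-forwarding nonexpansive iterations in fixed dimension, with an application to the system of general equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive self-mapping of a cube in Euclidean space $\mathbb R^d$, accessible only through exact evaluations. We prove that, for fixed $d$ and fixed accuracy $\varepsilon$, some $O(\log N)$ adaptively chosen values of $T$ determine all of its orbits up to time $N$ to within $\varepsilon$. The iterate $T^Nx$ can then be approximated with polylogarithmically many arithmetic operations. No smoothness, error bound or gradient structure is assumed. The order $\log N$ is optimal for deterministic methods when $d\ge2$ and $\varepsilon<1/2$. Our bound is polynomial in $1/\varepsilon$ of degree $O(d^5)$, and a degree at least linear in $d$ is unavoidable. We apply the result to Mann's iteration with constant weights for the system of general equilibrium problem, and to monotone evolution equations. We also apply it to a modified subgradient extragradient method with constant weights, up to an additional error that depends on the step size but not on $N$.

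**KEYWORDS:** nonexpansive mapping, equilibrium problem, subgradient extragradient algorithm, oracle complexity, fixed point problem

## 1 | INTRODUCTION

We work in $\mathbb R^d$ with its Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The set $C\subset\mathbb R^d$ is nonempty, closed and convex, $P_C$ is its metric projection, and $X=[-1,1]^d$. A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$.

Consider bifunctions $F:C\times C\to\mathbb R$ with the usual properties:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in\mathbb R^d$, exactly one point $z=T_r^Fx$ of $C$ satisfies $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive [2].

Saechou and Kangtunyakarn [1] studied the *system of general equilibrium problem* (SGEP). It asks for $(x^*,y^*)\in C\times C$ with
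$$
\begin{cases}
F(x^*,y)+\frac1r\langle y-x^*,x^*-y^*+\lambda Ay^*\rangle\ge0,&\forall y\in C,\\
Q(y^*,x)+\frac1r\langle x-y^*,y^*-x^*+\beta Bx^*\rangle\ge0,&\forall x\in C.
\end{cases}\tag{1}
$$
Its solutions correspond to the fixed points of
$$\varphi=T_r^F(I-\lambda A)T_r^Q(I-\beta B).$$
This mapping is nonexpansive if $A,B$ are $\eta$-inverse strongly monotone and $\lambda,\beta\in(0,2\eta)$.

In 1953, Mann [3] introduced the averaged iteration that is the basic method for such fixed point problems. In 2003, Takahashi and Toyoda [4] used the convergence of the projections of the iterates onto the solution set to describe the limit of a method of this kind. In 2011, Censor, Gibali and Reich [5] proposed the subgradient extragradient method. These ideas are combined in [1] into the scheme
$$
\begin{cases}
y_n=P_C(x_n-\gamma Gx_n),\\
Q_n=\{u:\langle x_n-\gamma Gx_n-y_n,u-y_n\rangle\le0\},\\
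x_{n+1}=\alpha_nP_{Q_n}(x_n-\gamma Gy_n)+\beta_n\varphi(x_n),
\end{cases}\tag{2}
$$
where $G=\bar a\overline A+(1-\bar a)\overline B$ and $\bar a\in(0,1)$. Its limit is described there as $z=\lim P_\xi x_n$. Here $\xi$ is the set of fixed points of $\varphi$ that solve the variational inequalities for $\overline A$ and $\overline B$ on $C$.

This description identifies $z$ only through the whole trajectory. The trajectory can be arbitrarily slow, and each step requires solving two auxiliary equilibrium problems. The examples in [1] try to gain speed by taking $\alpha_n+\beta_n<1$, but in general this changes the limit. We therefore ask:

*Can one find where a nonexpansive iteration will be after $N$ steps with far fewer than $N$ evaluations?*

We call this *fast-forwarding*, a term borrowed from Hamiltonian simulation [6]. For affine mappings, repeated squaring does it. In 1999, Huang, Khachiyan and Sikorski [7] computed approximate fixed points by cutting planes, with a number of evaluations logarithmic in the accuracy. Such methods do not follow the orbit or determine which fixed point it selects. In 2000, Nochetto, Savaré and Verdi [8] obtained error estimates for nonuniform implicit steps, which allow long steps at late times for convex gradient flows. Long implicit steps damp rotation, however, whereas a nonexpansive orbit may rotate forever. We know of no earlier logarithmic bound for general nonexpansive mappings.

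We answer the question in every fixed dimension. Put $D=2d+2$ and write points of $\mathbb R^D$ as $v=(x,y,e,m)$, with $x,y\in\mathbb R^d$ and $e,m\in\mathbb R$. Define
$$
q(v,v')=em'+e'm-2\langle x,x'\rangle+2\langle y,y'\rangle,\qquad
\ell(x,y)=(x,y,\|x\|^2-\|y\|^2,1),
$$
and $q(v)=q(v,v)$. Then
$$
q(\ell(x,y),\ell(x',y'))=\|x-x'\|^2-\|y-y'\|^2.\tag{3}
$$
Given $T:X\to X$ and a finite set $\mathcal P\subset X$ on which $T$ has been evaluated, put
$$
\begin{aligned}
\mathcal K&=\{v:\|x\|_\infty\le m,\ \|y\|_\infty\le m,\ |e|\le dm,\ q(v,\ell(a,Ta))\ge0\ \ \forall a\in\mathcal P\},\\
\Delta_n&=\{v\in\mathcal K:m\le1,\ \|x-y\|_\infty\le1/n,\ |e|\le1/n\}.
\end{aligned}
$$
The cone $\mathcal K$ defines an order: $u\preceq v$ means $v-u\in\mathcal K$. We write $[u,w]=\{v:u\preceq v\preceq w\}$.

**Algorithm 1.1.** Given $\delta,\kappa\in(0,1)$ and $N\ge1$, evaluate $T$ on a regular grid $\mathcal P$ that comes within $\delta/2$ of every point of $X$. Set $n=1$. While $n\le N$, do the following.

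1. Compute the centroid $c$ of $\Delta_n$.
2. If some $v=(x,y,e,m)\in[\kappa c,c]$ has $q(v)<0$, evaluate $T$ at $x/m$ and add this point to $\mathcal P$. Otherwise replace $n$ by $2n$.

The lifting (3) is the nonexpansive form of Fitzpatrick's convex representation of monotone operators [9]. Measuring progress by volume comes from the centre of gravity method; see [10]. The new point is that these few cuts control whole orbits. By comparison, the usual estimate $\|S^nx-T^nx\|\le n\sup\|S-T\|$ would call for a grid of order $(N/\varepsilon)^d$ points.

Section 2 contains the lemmas, and Section 3 the main theorems. Section 4 treats (1), (2) and evolution equations. Section 5 gives two examples that yield lower bounds.

## 2 | PRELIMINARIES

The constants implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $d$, unless other quantities are declared fixed.

**Lemma 1.** (See [11]) A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to a nonexpansive mapping on $\mathbb R^d$.

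If the given values lie in $X$, composing with $P_X$ gives an extension with values in $X$.

**Lemma 2.** (See [12]) If $c$ is the centroid of a convex body $\Delta\subset\mathbb R^D$, then $c+(c-v)/D\in\Delta$ for every $v\in\Delta$.

The next lemma is a form of the total sensitivity bound used in sampling theory; compare [13].

**Lemma 3.** Let $w_1,\dots,w_h$ be nonzero vectors in a closed convex cone $\mathcal K\subset\mathbb R^D$, with sum $w$. There are $\sigma_j>0$ such that $\sum_j\sigma_j\le D$ and $\sigma_jw-w_j\in\mathcal K$ for every $j$.

*Proof.* The set $Z=\{\sum_jt_jw_j:|t_j|\le1\}$ is the unit ball of a norm on the span of the $w_j$. Let $\sigma_j$ be the norm of $w_j$. Since $w-Z\subset\mathcal K$, we have $\sigma_jw-w_j\in\mathcal K$.

By Auerbach's lemma, this normed space has a basis of unit vectors whose coordinate functionals $f_i$ have norm one. Hence $\sigma_j\le\sum_i|f_i(w_j)|$, while $\sum_j|f_i(w_j)|=\max_Zf_i=1$. Summing over $j$ gives the bound. □

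**Lemma 4.** Let $T:X\to X$ be nonexpansive, $x_j=T^jx_0$, $n\ge1$ and $0<\theta\le1$. There is a set $I_\theta\subset\{0,\dots,n-1\}$ with $0\in I_\theta$ and $|I_\theta|\gtrsim\theta^dn$ such that
$$\|x_{j+s}-x_{j+s'}\|\le\theta\qquad(j\ge n,\ s,s'\in I_\theta).$$

*Proof.* Partition $X$ into $O(\theta^{-d})$ cells of diameter at most $\theta$. Some cell contains $x_i$ for $\gtrsim\theta^dn$ indices $i<n$. Subtract the least of these indices from each of them to obtain $I_\theta$. The inequality follows from nonexpansiveness. □

The following lemma shows that errors made on successive dyadic time intervals do not accumulate, however many intervals there are. Its Step 2 resembles the uniqueness argument for Moreau's sweeping process [14]. Its Step 3 plays the role of the length bound for steepest descent curves in [15].

**Lemma 5.** There is $\omega_0=\omega_0(d)\in(0,1)$ with the following property. Let $0<\omega\le\omega_0$, $\rho=\omega^{2d+2}$, $\delta=\rho^{3d+2}$, and let $K\ge0$ be an integer. Let $S,T:X\to X$ be nonexpansive with $\|Sx-Tx\|\le\delta$ on $X$. Assume that
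$$
\|S^hy-T^hy\|\le\delta\tag{4}
$$
whenever $n\in\{1,2,4,\dots,2^K\}$, $0\le h\le n$ and $y\in T^n(X)\cup S^n(X)$. Then
$$\|S^nx-T^nx\|\lesssim\sqrt\omega\qquad(x\in X,\ n\le2^{K+1}).$$

*Proof.* Fix $x\in X$ and put
$$x_t=T^tx,\qquad x'_t=S^tx,\qquad X_t=T^t(X),\qquad E_k=\|x_{2^k}-x'_{2^k}\|^2.$$
The sets $X_t$ are compact, decrease with $t$, and are mapped into themselves by $T$.

For $t=2^k$ with $k\le K$ and $h\le t$, (4) gives $\|x_{t+h}-x'_{t+h}\|\le\|x_t-x'_t\|+\delta$. The hypotheses also hold for every smaller $K$, so it suffices to prove $E_K\lesssim\omega$. We have $E_0\le\delta^2$ and
$$E_{k+1}\le E_k+O(\delta).\tag{5}$$
We call (5) a *short move*. Taking $h=n=t$ in (4) also shows that
$$\operatorname{dist}(u,X_t)\le\delta\qquad(u\in S^{2t}(X),\ t=2^k,\ k\le K).\tag{6}$$

**Step 1.** We show that the mappings are almost isometric at all but boundedly many time scales.

Partition $X$ into $M\lesssim\rho^{-d}$ cells of diameter at most $\rho$, and choose a point in each. Summing over pairs of chosen points, put
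$$\Phi(t)=\sum_{a,b}\big(\|T^ta-T^tb\|+\|S^ta-S^tb\|\big).$$
Every term is nonincreasing in $t$, and $\Phi\lesssim M^2$.

Call an index $l\in\{0,\dots,K\}$ *quiet* if $\Phi(2^l)-\Phi(4M2^l)\le\rho$. These differences sum to at most $\lceil\log_24M\rceil\Phi(0)\lesssim M^3$. Hence only $O(\rho^{-3d-1})$ indices are not quiet.

Let $l$ be quiet and $t=2^l$. Approximating preimages under $T^t$ by chosen points gives
$$
\|u-v\|-5\rho\le\|T^ju-T^jv\|\le\|u-v\|\qquad(u,v\in X_t,\ 0\le j\le3Mt).\tag{7}
$$
The same holds for $S$ on $S^t(X)$.

**Step 2.** We estimate a *long move* from any index $k$ to a quiet index $l>k$.

Put $s=2^k$, $t=2^l$ and $h=t-s\in[t/2,t)$. Two of the points $x_{t+3jh}$, $0\le j\le M$, lie in the same cell. By (7), $\|x_t-x_{t+3ph}\|\le6\rho$ for some integer $p\ge1$. Thus $y=x_{t+(3p-1)h}$ lies in $X_{2t}$ and satisfies $\|T^hy-x_t\|\le6\rho$.

In the same way we find $\tilde y\in S^{2t}(X)$ with $\|S^h\tilde y-x'_t\|\le6\rho$. By (6), some $y'\in X_t$ is within $\delta$ of $\tilde y$. Using (4) at $\tilde y$, we obtain
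$$
y,y'\in X_t,\qquad\|T^hy-x_t\|\le8\rho,\qquad\|T^hy'-x'_t\|\le8\rho.\tag{8}
$$
From (4), (7) and (8),
$$
\begin{aligned}
\|x_s-y'\|&\ge\|x_t-T^hy'\|\ge\sqrt{E_l}-8\rho,\\
\|x'_s-y\|&\ge\|x'_t-S^hy\|\ge\sqrt{E_l}-9\rho,\\
\|y-y'\|&\le\sqrt{E_l}+21\rho.
\end{aligned}
$$
Insert these bounds into the identity
$$\|x_s-y'\|^2+\|x'_s-y\|^2-\|y-y'\|^2=E_k+2\langle x_s-y,x'_s-y'\rangle.$$
All distances are $O(1)$, so
$$E_l\le E_k+2\|x_s-y\|\,\|x'_s-y'\|+O(\rho).\tag{9}$$

**Step 3.** We choose long moves whose total cost is $O(\omega)$.

The *rank* of an index $l$ is the least $i\in\{0,\dots,d\}$ such that $X_{2^l}$ lies within distance $\omega^{i+1}$ of some $i$-dimensional affine subspace. The rank is nonincreasing in $l$, so the indices of rank $i$ form an interval $J_i$.

Suppose that $J_i$ contains a quiet index. Let $l^*$ be the last one, and put $t^*=2^{l^*}$. Choose any $z_0\in X_{t^*}$. For $a=1,\dots,i$, choose $z_a\in X_{t^*}$ farthest from the affine hull of $z_0,\dots,z_{a-1}$. By minimality of the rank, each of these distances $h_a$ exceeds $\omega^i$.

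In the Gram–Schmidt basis, the matrix with columns $z_a-z_0$ is $\operatorname{diag}(h_a)$ times a unit triangular matrix with entries in $[-1,1]$. Consequently,
$$
\text{the Gram matrix of }(z_a-z_0)_{a=1}^i\text{ has all eigenvalues }\gtrsim\omega^{2i}.\tag{10}
$$

Define
$$\Psi(j)=\sum_{a=0}^i\big(\|x_j-T^jz_a\|^2+\|x'_j-S^jz_a\|^2\big).$$
Every term is nonincreasing, and $\Psi\lesssim1$. Remove the first index of $J_i$. Divide the rest into $O(\omega^{-2i-1})$ blocks of consecutive indices, on each of which $\Psi(2^l)$ varies by at most $\omega^{2i+1}$. In each block, make one long move from the first index $k$ to the last quiet index $l$, provided such an $l>k$ exists.

Consider this move in the notation of Step 2, and put $w_a=T^sz_a\in X_{t^*}\subset X_t$. The choice of the block, (7) and (8) give
$$
\|x_s-w_a\|^2=\|x_t-T^hw_a\|^2+O(\omega^{2i+1})=\|y-w_a\|^2+O(\omega^{2i+1}).
$$
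By (4), $\|S^jz_a-T^jz_a\|\le\delta$ for $j\le t^*$. The same relation therefore holds with $x'_s,x'_t,y'$ in place of $x_s,x_t,y$. Subtracting the case $a=0$, we get
$$
|\langle u,w_a-w_0\rangle|\lesssim\omega^{2i+1}\qquad\text{for }u\in\{x_s-y,\ x'_s-y'\}.\tag{11}
$$

Since $k-1\in J_i$, the set $X_{s/2}$ lies within $\omega^{i+1}$ of a translate of an $i$-dimensional linear subspace $L$. The points $x_s,y,y',w_a$ belong to $X_{s/2}$, and $x'_s$ is within $\delta$ of it by (6). Hence both vectors $u$ in (11), and all the vectors $w_a-w_0$, have components of size $O(\omega^{i+1})$ orthogonal to $L$.

Apply (7) at the quiet index $l^*$. It follows that the Gram matrix of the vectors $P_L(w_a-w_0)$ differs from that in (10) by $O(\rho+\omega^{2i+2})=O(\omega^{2i+2})$. If $\omega_0$ is small, these vectors therefore form a basis of $L$ with least singular value $\gtrsim\omega^i$.

By (11), $|\langle P_Lu,P_L(w_a-w_0)\rangle|\lesssim\omega^{2i+1}$. Thus $\|P_Lu\|\lesssim\omega^{i+1}$, which is trivial when $i=0$. We conclude that $\|u\|\lesssim\omega^{i+1}$.

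By (9), each long move of rank $i$ increases $E$ by at most $O(\omega^{2i+2})$. There are $O(\omega^{-2i-1})$ such moves and at most $d+1$ ranks, so the total increase is $O(\omega)$.

**Step 4.** We complete the passage from index $0$ to index $K$ by short moves.

Each remaining move ends at an index that is not quiet, or is first in a block, or is first in some $J_i$. There are $O(\rho^{-3d-1})$ such indices. By (5), these moves contribute $O(\rho)$ in total. Hence $E_K\lesssim\omega$. □

## 3 | MAIN RESULTS

For a sufficiently large constant $c_d$ depending only on $d$, write
$$\nu(\varepsilon,N)=c_d\,\varepsilon^{-32(d+1)^5}\log(2N).$$

**Theorem 1.** Let $d\ge1$ and $0<\varepsilon<1$. There are $\delta,\kappa\in(0,1)$, depending only on $d$ and $\varepsilon$, such that the following hold for every $N\ge1$ and every nonexpansive $T:X\to X$.

(i) Algorithm 1.1 stops after at most $\nu(\varepsilon,N)$ evaluations of $T$.

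(ii) Every nonexpansive $S:X\to X$ that agrees with $T$ on the final set $\mathcal P$ satisfies
$$\|S^nx-T^nx\|\le\varepsilon\qquad\text{for all }x\in X\text{ and all }0\le n\le N.$$

*Proof.* The argument has four steps.

**Step 1.** We show that the algorithm uses $O(\delta^{-d}+\kappa^{-D}\log2N)$ evaluations.

The initial grid has $O(\delta^{-d})$ points. Let $p$ be a fixed point of $T$, which exists by Brouwer's theorem. Suppose that
$$x,y\in X,\qquad\|x-p\|_\infty,\|y-p\|_\infty\le\frac1{8dN},\qquad\frac1{2N}\le e\le\frac1N.$$
For every $a\in X$, (3) gives
$$
q((x,y,e,1),\ell(a,Ta))=q(\ell(p,p),\ell(a,Ta))+e-2\langle x-p,a\rangle+2\langle y-p,Ta\rangle\ge0.
$$
Hence $m(x,y,e,1)\in\Delta_n$ for all $m\in[0,1]$ and $n\le N$, whatever the set $\mathcal P$. In particular, $\Delta_n$ is a convex body of volume $\gtrsim N^{-D}$.

By Lemma 2, its centroid satisfies
$$v\preceq(D+1)c\qquad(v\in\Delta_n).\tag{12}$$
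Put $\mathcal R=\bigcup_{v\in\Delta_n}[0,v]$. This set can only shrink when $\mathcal P$ grows or $n$ doubles. It satisfies
$$
N^{-D}\lesssim\operatorname{vol}\mathcal R\lesssim1,\qquad[0,c]\subset\mathcal R\subset(D+1)[0,c].\tag{13}
$$

Suppose that the algorithm finds $v\in[\kappa c,c]$ with $q(v)<0$. Then $v\ne0$, so $v=m(\bar x,\bar y,\bar e,1)$ with $m>0$ and $\bar x\in X$. The new constraint excludes $v$, because
$$
q(v,\ell(\bar x,T\bar x))=\frac{q(v)}{2m}-m\|\bar y-T\bar x\|^2<0.
$$
In the order before this update, the set $\frac12v+[-\frac\kappa2c,\frac\kappa2c]$ is contained in $[0,c]$. It is symmetric about $v/2$ and has volume $\kappa^D\operatorname{vol}[0,c]$. The new constraint removes at least half of it.

By (13), each evaluation in the loop therefore multiplies $\operatorname{vol}\mathcal R$ by at most $1-\frac12(\kappa/(D+1))^D$. The volume bounds in (13) give the stated count.

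**Step 2.** We record what is known when the algorithm leaves a scale.

Fix a power of two $n\le N$. Let $\mathcal K$, $\Delta_n$ and $c$ be as they were when $n$ was doubled. Since $q$ is homogeneous,
$$
q(v)\ge0\quad\text{whenever}\quad b_1c\preceq v\preceq b_2c\ \text{ with }b_2>0,\ b_1/b_2\ge\kappa.\tag{14}
$$
Let $S$ be as in (ii). By (3), $\mathcal K$ contains $\ell(x,Tx)$ and $\ell(x,Sx)$ for every $x\in X$.

An *orbit sum* is a sum of at most $2n$ consecutive vectors $\ell(u_j,u_{j+1})$ along an orbit of $S$ or of $T$. In an orbit sum $\Sigma$, the components $x-y$ and $e$ telescope. Hence $\Sigma/(2dn)\in\Delta_n$. The definition of $\Delta_n$ also gives $|q(v,v')|\lesssim1/n$ for $v,v'\in\Delta_n$. Together with (12), this yields
$$
\Sigma\preceq2d(D+1)n\,c,\qquad|q(\Sigma,c)|\lesssim1,\qquad|q(c)|\lesssim1/n.\tag{15}
$$

**Step 3.** We show that (4) holds at this scale, provided $\kappa$ is a sufficiently small multiple of $\delta^{(d+1)(d+2)}$.

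The facts in Step 2 are symmetric in $S$ and $T$, so we may assume $y=T^nx_0$ with $x_0\in X$. Let $1\le h\le n$ and put
$$x_j=T^jx_0,\qquad g_j=\ell(x_j,x_{j+1}),\qquad g'_j=\ell(S^jy,S^{j+1}y).$$
Let $0<\mu<1$ and $\theta=\mu^{d+1}$, and take the sets $I_\mu,I_\theta$ from Lemma 4. For $n\le i<3n$, define
$$\bar g_i=\frac1{|I_\theta|}\sum_{s\in I_\theta}g_{i+s},\qquad v_i=\bar g_i+\theta^2c.$$
By (3) and telescoping,
$$
\sum_{i=n}^{3n-1}q(\bar g_i)=\frac1{|I_\theta|^2}\sum_{s,s'\in I_\theta}\big(\|x_{n+s}-x_{n+s'}\|^2-\|x_{3n+s}-x_{3n+s'}\|^2\big)\le\theta^2.
$$
The vector $\sum_i\bar g_i$ is an average of orbit sums. Thus (15) gives
$$\sum_{i=n}^{3n-1}q(v_i)\lesssim\theta^2.\tag{16}$$

Next, $|I_\theta|\bar g_i\preceq g_i+\dots+g_{i+n-1}$. By (15) and Lemma 4, $0\preceq\bar g_i\preceq O(\theta^{-d})c$.

Apply Lemma 3 to $g'_0,\dots,g'_{h-1}$ and use (15). We obtain $\sigma_j>0$ with $\sum_j\sigma_j\le D$ and $0\preceq g'_j/(n\sigma_j)\preceq O(1)c$. Therefore
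$$
\theta^2c\preceq v_i\preceq v_i+\frac{g'_j}{n\sigma_j}\preceq O(\theta^{-d})c.
$$
If $\kappa$ is at most a small multiple of $\theta^{d+2}$, then (14) applies to both middle vectors. Since $q(g'_j)=0$, we get
$$
q(v_i)\ge0,\qquad q(v_i,g'_j)\ge-\tfrac12n\sigma_j\,q(v_i).\tag{17}
$$

Take $i=n+s+j$ in (17), sum over $0\le j<h$, and average over $s\in I_\mu$. Using $q(v_i)\ge0$ and (16), we find
$$
\frac1{|I_\mu|}\sum_{s\in I_\mu}\sum_{j<h}q(v_{n+s+j},g'_j)\ge-\frac{nD}{2|I_\mu|}\sum_{i=n}^{3n-1}q(v_i)\ge-O(\mu^{-d}\theta^2)\ge-O(\mu^2).
$$
By (3) and (15), the left side differs by $O(\theta^2)$ from the average over $s\in I_\mu$ and $s'\in I_\theta$ of
$$\|x_{n+s+s'}-y\|^2-\|x_{n+h+s+s'}-S^hy\|^2.$$
Lemma 4 gives $\|x_{j+s+s'}-x_j\|\le2\mu$ for every $j\ge n$. In particular, the first square is at most $4\mu^2$. Hence the second square is $O(\mu^2)$ for some pair $s,s'$.

Since $T^hy=x_{n+h}$, it follows that $\|T^hy-S^hy\|\lesssim\mu$. Taking $\mu$ to be a small multiple of $\delta$ proves (4).

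**Step 4.** We choose the parameters.

Agreement on the initial grid gives $\|Sx-Tx\|\le\delta$ on $X$. Take $\omega$ to be a small multiple of $\varepsilon^2$, take $\delta$ as in Lemma 5, and take $\kappa$ as in Step 3. Lemma 5 with $K=\lfloor\log_2N\rfloor$ proves (ii).

The exponent of $1/\varepsilon$ in $\kappa^{-D}$ is
$$8(d+1)^3(d+2)(3d+2)\le32(d+1)^5.$$
Thus Step 1 proves (i). □

Theorem 1 says that a short table of values determines the orbits. The next theorem shows that they can also be computed from it quickly. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers.

**Theorem 2.** Fix $d$. There is a deterministic algorithm which, given $x\in X$, $N\ge1$, $\varepsilon\in(0,1)$ and exact evaluations of a nonexpansive $T:X\to X$, returns $\hat x$ with
$$\|\hat x-T^Nx\|\le\varepsilon.$$
It uses at most $\nu(\varepsilon/2,N)$ evaluations of $T$. Its number of operations is bounded by a polynomial, depending on $d$, in $1/\varepsilon$ and $\log2N$.

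*Proof.* **Step 1.** We implement Algorithm 1.1.

In fixed dimension, the centroid of a polytope can be found in polynomially many operations by enumerating its vertices and triangulating it.

A quadratic function can also be minimized over a polytope in polynomially many operations. To see this, take a minimizer lying in a face of least dimension. It is the only critical point of the function on the affine hull of that face. Otherwise the function would be constant along a line through it, and a smaller face would contain a minimizer. It is therefore enough to enumerate sets of linearly independent constraints, solve the corresponding linear systems, and compare the feasible solutions.

Hence Algorithm 1.1 uses polynomially many operations.

**Step 2.** We evaluate an extension of a table.

Let $(a_i,b_i)$ be a finite nonexpansive table in $X\times X$. Given a new point $a\in X$, choose $b\in X$ minimizing
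$$\max_i\big(\|b-b_i\|^2-\|a-a_i\|^2\big),$$
and append $(a,b)$ to the table. By Lemma 1, the minimum is at most zero, so the table remains nonexpansive. The objective is $\|b\|^2$ plus a maximum of affine functions. After adding one bounded variable, it can be minimized as in Step 1.

At every moment, all the answers given so far are values of a single nonexpansive self-mapping of $X$. We may therefore treat this procedure as the evaluation of an extension of the original table.

**Step 3.** We square repeatedly.

Run Algorithm 1.1 on $T$ with accuracy $\varepsilon/2$. Let $T_0$ be the extension of its table given by Step 2. Put
$$K=\lfloor\log_2N\rfloor,\qquad\varepsilon'=\frac{\varepsilon}{2(K+1)},\qquad N_0=N,\qquad u_0=x.$$

For $k=0,\dots,K$, set $N_{k+1}=\lfloor N_k/2\rfloor$. Set $u_{k+1}=T_ku_k$ if $N_k$ is odd, and $u_{k+1}=u_k$ otherwise. Then run Algorithm 1.1 on $T_k^2$, with accuracy $\varepsilon'$ and horizon $N$. Let $T_{k+1}$ be the extension of the resulting table.

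Since $T_k^{N_k}u_k=(T_k^2)^{N_{k+1}}u_{k+1}$, Theorem 1 gives
$$\|T_{k+1}^{N_{k+1}}u_{k+1}-T_k^{N_k}u_k\|\le\varepsilon'.$$
Also $\|T_0^Nx-T^Nx\|\le\varepsilon/2$ and $N_{K+1}=0$. Thus $\hat x=u_{K+1}$ has the required accuracy.

Each $T_k$ is evaluated at most $2\nu(\varepsilon',N)+1$ times, using only its own table. The total number of operations is therefore polynomial. The mapping $T$ is evaluated only in the first run. □

**Corollary 1.** Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive, with a fixed point within a known distance $R>0$ of $x$. For $0<\varepsilon<1$, the point $T^Nx$ can be computed to within $\varepsilon R$ from at most $\nu(\varepsilon/4,N)$ exact evaluations. For fixed $d$, the number of operations is polynomial in $1/\varepsilon$ and $\log2N$.

*Proof.* The orbit stays in the cube $X'=x+2RX$, so it is also an orbit of $P_{X'}T:X'\to X'$. Rescale and apply Theorem 2 with accuracy $\varepsilon/2$. □

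## 4 | APPLICATION

### 4.1 | The system of general equilibrium problem

Let $F,Q$ satisfy (A1)–(A4). Let $A,B$ be $\eta$-inverse strongly monotone with $\lambda,\beta\in(0,2\eta)$, and let $\overline A,\overline B$ be $\bar\eta$-inverse strongly monotone. We take all four mappings to be defined on $\mathbb R^d$, since the iterates of (2) may leave $C$.

An extragradient step need not be nonexpansive, even for an inverse strongly monotone operator [16]. We therefore compare it with the resolvent $J=(I+\gamma G+N_C)^{-1}$, where $N_C$ is the normal cone of $C$. This view of the step is due to Solodov and Svaiter [17].

**Theorem 3.** Under these assumptions, let $\alpha,\varepsilon\in(0,1)$, $x_1\in C$ and $R>0$ be given.

(i) Suppose that $\varphi$ has a fixed point within distance $R$ of $x_1$, and let $x_{n+1}=\alpha x_n+(1-\alpha)\varphi(x_n)$. Then $x_{N+1}$ can be computed to within $\varepsilon R$ from at most $\nu(\varepsilon/4,N)$ evaluations of $\varphi$.

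(ii) Suppose that $\xi$ contains a point within distance $R$ of $x_1$. Let $\{x_n\}$ be generated by (2) with $\alpha_n=\alpha$, $\beta_n=1-\alpha$ and $\tau=\gamma/\bar\eta\in(0,1)$. Then $x_{N+1}$ can be computed to within
$$\Big(\varepsilon+\frac{\tau}{\sqrt{1-\tau^2}}\Big)R$$
from at most $\nu(\varepsilon/4,N)$ evaluations of each of $\varphi$ and $J$.

*Proof.* Part (i) is Corollary 1 applied to $\alpha I+(1-\alpha)\varphi$.

For (ii), put $z_n=P_{Q_n}(x_n-\gamma Gy_n)$. We have $y_n=P_{Q_n}(x_n-\gamma Gx_n)$, and $G$ is $1/\bar\eta$-Lipschitz. Hence
$$\|z_n-y_n\|\le\tau\|x_n-y_n\|.$$
The vector $x_n-\gamma Gy_n-z_n$ is a nonnegative multiple of $x_n-\gamma Gx_n-y_n\in N_C(y_n)$. Thus $x_n-z_n\in(\gamma G+N_C)(y_n)$.

Fix $u\in\mathbb R^d$ and put $w=(x_n-z_n)-(u-Ju)$. Monotonicity gives $\langle w,y_n-Ju\rangle\ge0$. Since $x_n-u=(z_n-Ju)+w$, it follows that
$$
\|z_n-Ju\|^2\le\|x_n-u\|^2+\tau^2\|x_n-y_n\|^2-\|(x_n-y_n)-(u-Ju)\|^2.\tag{18}
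$$

The mapping $T=\alpha J+(1-\alpha)\varphi$ is nonexpansive. Take $p\in\xi$ with $\|x_1-p\|\le R$, so that $Jp=\varphi(p)=p$. By convexity of the squared norm and (18) with $u=p$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\alpha(1-\tau^2)\|x_n-y_n\|^2.$$
Therefore $\alpha\sum_n\|x_n-y_n\|^2\le R^2/(1-\tau^2)$.

Taking instead $u=T^{n-1}x_1$ gives
$$\|x_{n+1}-T^nx_1\|^2\le\|x_n-T^{n-1}x_1\|^2+\alpha\tau^2\|x_n-y_n\|^2.$$
Summing, we obtain $\|x_{N+1}-T^Nx_1\|\le\tau R/\sqrt{1-\tau^2}$ for every $N$. Now apply Corollary 1 to $T$. □

*Remark 1.* Both sequences are Fejér monotone with respect to their solution sets. Suppose that $x_{N+1}$ is within $\varepsilon R$ of the solution set. Then it is within $2\varepsilon R$ of the limit $z$. Theorem 3 thus locates the particular solution selected by the iteration, with this additional error, at a cost logarithmic in $N$.

### 4.2 | Monotone evolution equations

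**Corollary 2.** Let $\mathcal A$ be maximal monotone on $\mathbb R^d$ and $v\in\mathcal Ax$. Suppose that $\mathcal A$ has a zero within a known distance $R>0$ of $x$. Let $u$ solve $u'\in-\mathcal Au$ with $u(0)=x$. For fixed $d$ and $\varepsilon\in(0,1)$, the point $u(t)$ can be computed to within $\varepsilon R$ from $O(\log(2+t\|v\|/R))$ exact evaluations of a resolvent of $\mathcal A$.

*Proof.* The Crandall–Liggett estimate [18] states that
$$\big\|u(t)-(I+\tfrac tN\mathcal A)^{-N}x\big\|\le2t\|v\|/\sqrt N.$$
Take $N=1+\lceil(4t\|v\|/(\varepsilon R))^2\rceil$ and apply Corollary 1 with accuracy $\varepsilon/2$. □

## 5 | EXAMPLES

The following examples give lower bounds for every deterministic method, even when only one iterate of one starting point is required. Unused coordinates are left fixed by all the mappings.

**Example 1.** Let $d\ge2$, $\varepsilon<1/2$ and $N\ge4$. We show that computing $T^N0$ to within $\varepsilon$ requires at least $\frac12\log_2N-3$ evaluations in the worst case.

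Put $\sigma=2/\sqrt N$. For $a=\pm\frac12$ and $\zeta\in[-1,1]$, let $T$ be the proximal mapping of
$$f(s,z)=\max\{\sigma|z-\zeta|,\ \sigma^2|s-a|\}.$$
It is nonexpansive. It maps $[-1,1]^2$ into itself, since projecting onto this square does not increase $f$.

Write $p=(a,\zeta)$ and $b=\sigma^2/\sqrt2$, so that $f(x)\ge b\|x-p\|$. Suppose that $Tx\ne p$. Since $x-Tx\in\partial f(Tx)$, we have $\langle x-Tx,Tx-p\rangle\ge b\|Tx-p\|$. This implies $\|x-p\|\ge\|Tx-p\|+b$. As $Nb>\|p\|$, we conclude that $T^N0=p$.

On the other hand, at points of the square with $|z-\zeta|\ge3\sigma$,
$$T(s,z)=(s,\ z-\sigma\operatorname{sgn}(z-\zeta)),$$
which does not depend on $a$.

Answer evaluations by this formula while maintaining an interval of candidates for $\zeta$, initially $[-1,1]$. Whenever a queried value of $z$ splits the interval, keep the longer part. After $j$ evaluations, its midpoint is at distance at least $2^{-j}$ from every queried $z$.

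If $2^{-j}\ge3\sigma$, the answers are consistent with both values of $a$. The two corresponding values of $T^N0$ are at distance one. A correct method therefore needs $2^{-j}<6/\sqrt N$, which gives the bound.

**Example 2.** Let $k=\lfloor d/2\rfloor\ge1$ and $0<\varepsilon<1/27$. We show that, for all sufficiently large $N$, at least $(27\varepsilon)^{-k/2}$ evaluations are required.

Identify $\mathbb R^{2k}$ with $\mathbb C^k$. Let $\mathbb B$ be the unit ball, and let $\mathbb T$ be the torus $\{v:|v_j|=k^{-1/2}\ \forall j\}$. Choose a diagonal unitary mapping $U$ whose nonnegative powers are dense in the diagonal unitary group.

Let $\mathcal V$ be a maximal $5\sqrt\varepsilon$-separated subset of $\mathbb T$. We use the inequality $|e^{i\vartheta}-1|\ge2|\vartheta|/\pi$ for $|\vartheta|\le\pi$, and the bound $(2\pi e/k)^{k/2}$ for the volume of the unit ball of $\mathbb R^k$. They show that a ball of radius $5\sqrt\varepsilon$ centred on $\mathbb T$ has normalized Haar measure at most $(25\pi e\varepsilon/8)^{k/2}$. Hence $|\mathcal V|\ge(27\varepsilon)^{-k/2}$.

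For $v\in\mathcal V$, put
$$H_v=\{x:\langle x,v\rangle\le1-3\varepsilon\},\qquad T_0=UP_{\mathbb B},\qquad T_v=P_{H_v}T_0.$$
These mappings are nonexpansive and take values in $\mathbb B$. Each cap $\mathbb B\setminus H_v$ lies within $\sqrt{6\varepsilon}$ of $v$, so the caps are disjoint. A method that evaluates $T_0$ fewer than $|\mathcal V|$ times therefore receives the same answers from some $T_v$.

Fix $x\in\mathbb T$ and put $x_n=T_v^nx$. Since $0\in H_v$,
$$\|x_{n+1}-Ux_n\|^2\le\|x_n\|^2-\|x_{n+1}\|^2\to0.$$
Every cluster point $w$ thus satisfies $U^jw\in H_v$ for all $j\ge0$. By density,
$$\psi(w):=k^{-1/2}\sum_j|w_j|\le1-3\varepsilon.$$
The function $\psi$ is $1$-Lipschitz, and $\psi(T_0^Nx)=1$. Hence $\|T_v^Nx-T_0^Nx\|>2\varepsilon$ for all large $N$, simultaneously for the finitely many $v\in\mathcal V$. No single output is correct for both mappings.

**Conclusion**

1. For fixed $d\ge2$ and $0<\varepsilon<1/2$, the worst-case number of exact evaluations needed to approximate deterministically the $N$th iterate of a nonexpansive self-mapping of $X$ is $\Theta(\log N)$.
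2. The exponent of $1/\varepsilon$ in such a bound cannot be smaller than linear in $d$ at the horizons of Example 2, where $(27\varepsilon)^{-\lfloor d/2\rfloor/2}$ evaluations are needed. We have not determined the optimal joint dependence on $d$, $\varepsilon$ and $N$. In particular, that example does not separate the factor in $\varepsilon$ from the factor $\log N$, and the lower bound on the degree, here and in the abstract, is meant only in this sense. Our constants are far too large for practical use.
3. For scheme (2), the result covers constant weights and has the additional step-size error in Theorem 3(ii). Variable weights and the removal of this error are not treated.
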